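\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Hb}{\mathbb{H}}
\newcommand{\Vb}{\mathbb{V}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Db}{\mathbb{D}_\nu}
\newcommand{\Lb}{\mathbb{L}^2(\Omega)}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Kb}{\boldsymbol{K}}

\title[Navier--Stokes equations with memory: an elementary proof]{An elementary proof of local stabilizability of 2D and 3D Navier--Stokes equations with memory around a small non-constant steady state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

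\begin{abstract}
Akram, Bag and Mohan showed that the Navier--Stokes equations with memory kernel $\kappa e^{-\lambda t}$, in a bounded two- or three-dimensional domain, can be locally stabilized around a small steady state at any rate below $\lambda$ by an interior feedback. We give a short proof with explicit finite-dimensional feedbacks. The inversion of a Gram matrix and a scalar energy inequality replace the analytic semigroup, the Riesz basis, the Hautus test and the Riccati equation. One of our feedbacks is independent of the steady state. Under smallness assumptions of the same form, it makes the velocity converge at any rate below $\lambda+\kappa/\eta$, where $\eta$ is the viscosity. Our pressure estimate is in $H^1$ and carries a factor $t^{-1/2}$ for $t<1$. We show that the original pressure estimate, which has no singular factor, fails in general near $t=0$.
\end{abstract}

\maketitle

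\noindent\textbf{Keywords.} Navier--Stokes equations with memory; Oldroyd fluid; Explicit feedback; Interior control.\\[2mm]
\noindent\textbf{MSC Classification (2020).} 35Q30 $\cdot$ 93D15 $\cdot$ 93B52

\section{Introduction}

In a viscoelastic fluid the stress depends on the history of the motion. The Oldroyd model of order one describes this by adding to the Navier--Stokes equations a viscous term with an exponentially fading memory. We ask how a force supported in a small part of the domain can drive such a fluid to equilibrium at a prescribed rate.

\subsection{Model problem and formulation}

Throughout, $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded connected open set with $C^2$ boundary $\Gamma$, and $\chi$ is the indicator function of a non-empty open set $\Oc\subset\Omega$. Given $\eta,\kappa,\lambda>0$ and $f_\infty\in\Lb=L^2(\Omega)^d$, the velocity $y$, the pressure $p$ and the control $u$ satisfy
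\begin{equation}\label{eq:model}
\left\{
\begin{aligned}
&y_t-\eta\Delta y+(y\cdot\nabla)y+\nabla p-\kappa\int_0^te^{-\lambda(t-s)}\Delta y(s)\,ds=f_\infty+\chi u\quad\text{in }\Omega\times(0,\infty),\\
&\nabla\cdot y=0,\qquad y|_\Gamma=0,\qquad y(0)=y_0.
\end{aligned}\right.
\end{equation}
A steady state is a pair $(y_\infty,p_\infty)\in H^2(\Omega)^d\times H^1(\Omega)$ with
\begin{equation}\label{eq:steady}
-\Big(\eta+\frac\kappa\lambda\Big)\Delta y_\infty+(y_\infty\cdot\nabla)y_\infty+\nabla p_\infty=f_\infty,\qquad\nabla\cdot y_\infty=0,\qquad y_\infty|_\Gamma=0.
\end{equation}
All pressures have mean zero. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2$, and set
\[
\Hb=\{\phi\in\Lb:\nabla\cdot\phi=0,\ \phi\cdot n|_\Gamma=0\},\qquad
\Vb=\Hb\cap H^1_0(\Omega)^d,\qquad\|\phi\|_\Vb=\|\nabla\phi\|.
\]
Let $\Pb:\Lb\to\Hb$ be the orthogonal projection, let $A=-\Pb\Delta$ with $D(A)=H^2(\Omega)^d\cap\Vb$, and let $B(\phi,\psi)=\Pb[(\phi\cdot\nabla)\psi]$. For $\alpha>0$ put
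\[
\Mc_\alpha\phi(t)=\int_0^te^{-\alpha(t-s)}\phi(s)\,ds.
\]
With $m=\Mc_\lambda y$, problem \eqref{eq:model} becomes
\begin{equation}\label{eq:proj}
y'+\eta Ay+\kappa Am+B(y,y)=\Pb(f_\infty+\chi u),\qquad m'+\lambda m=y,
\end{equation}
with $y(0)=y_0$ and $m(0)=0$. A solution is \emph{strong} if $y\in L^2(0,T;D(A))\cap H^1(0,T;\Hb)$ and $m\in H^1(0,T;D(A))$ for all finite $T$.

For $\nu>0$ and a Hilbert space $X$, let $L^2_\nu(X)$ and $H^1_\nu(X)$ consist of those $\phi$ for which $e^{\nu t}\phi$ lies in $L^2(0,\infty;X)$ and $H^1(0,\infty;X)$, respectively, with the corresponding norms. Put $\Db=L^2_\nu(D(A))\cap H^1_\nu(\Hb)$. We use the following textbook facts; see \cite{CF,Temam} for the first three.
\begin{enumerate}
\item[(S1)] We have $\Hb^\perp=\nabla H^1(\Omega)$, and smooth compactly supported solenoidal fields are dense in $\Vb$. The operator $A$ is self-adjoint, and $\Hb$ has an orthonormal basis with $A\Phi_j=\sigma_j\Phi_j$, $0<\sigma_1\le\sigma_2\le\dots\to\infty$. Moreover $\Vb=D(A^{1/2})$, $\|\phi\|_\Vb=\|A^{1/2}\phi\|$, and $\|A\phi\|$ is equivalent to the $H^2$ norm on $D(A)$.
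\item[(S2)] For $\phi,\psi\in D(A)$,
\[
\|(\phi\cdot\nabla)\psi\|\le C\|\phi\|_\Vb\|A\psi\|,\qquad
|(B(\phi,\psi),\phi)|\le C\|\psi\|_\Vb\|\phi\|_\Vb^2,\qquad
(B(\psi,\phi),\phi)=0.
\]
\item[(S3)] Every $\phi\in\Db$ is continuous in $\Vb$, with $\|\phi(t)\|_\Vb\le Ce^{-\nu t}\|\phi\|_{\Db}$. Every $\phi\in H^1_\nu(X)$ is continuous in $X$, with $\|\phi(t)\|_X\le Ce^{-\nu t}\|\phi\|_{H^1_\nu(X)}$.
\item[(S4)] If $\phi'+\alpha\phi=\psi$ and $\alpha>\nu$, then $\|\phi\|_{H^1_\nu(X)}\le C(\|\phi(0)\|_X+\|\psi\|_{L^2_\nu(X)})$. This is Young's inequality for convolutions.
\end{enumerate}
Unless stated otherwise, constants depend only on $\Omega,\Oc,\eta,\kappa,\lambda$ and $\nu$.

\subsection{Literature survey and motivations}

The result we reprove is due to Akram, Bag and Mohan \cite[Theorems 3.3 and 3.5]{ABM}. It states that for each $\nu<\lambda$ a linear feedback makes $y-y_\infty$ decay like $e^{-\nu t}$ in $\Vb$, provided that
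\begin{equation}\label{eq:delta}
\delta:=\|y_0-y_\infty\|_\Vb+\|Ay_\infty\|
\end{equation}
is small. Theirs is the only earlier proof we know. Following the treatment of the Burgers equation by Akram and Mitra \cite{AM}, they isolate a linear principal system and show that it generates an analytic semigroup. They then construct a Riesz basis of eigenfunctions, verify a Hautus condition, and obtain the feedback from a Riccati equation. A regularity theorem and a contraction argument complete the proof.

For linear equations with exponential memory, Dharmatti, Manna and Mukherjee \cite{DMM} had earlier used modal expansions, the Kalman criterion and a Riccati equation. Khan, Mahajan and Rodrigues \cite{KMR} stabilize linear scalar equations with memory at the rate of the kernel by explicit feedbacks and energy estimates. Their actuators are spread throughout $\Omega$, whereas here $\Oc$ is prescribed.

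Explicit feedbacks are well established for equations without memory. Inverting the Gram matrix of the low modes on $\Oc$ is a known device, found in Barbu's book \cite{Barbu}. The resulting operator is an oblique projection of the kind studied by Kunisch and Rodrigues \cite{KR}. Xiang \cite{Xiang} gives another explicit construction for the two-dimensional Navier--Stokes equations. Our aim is to show that the Gram matrix also suffices in the presence of memory.

\subsection{Contributions, Methodology, and Novelty}

Put $z=y-y_\infty$, $z_0=y_0-y_\infty$, and
\[
Q(z)=B(y_\infty+z,y_\infty+z)-B(y_\infty,y_\infty).
\]
Subtracting the projection of \eqref{eq:steady} from \eqref{eq:proj} gives the \emph{principal system}
\begin{equation}\label{eq:principal}
z'+\eta Az+\kappa Aw=\Pb\chi u+g,\qquad w'+\lambda w=z,\qquad(z,w)(0)=(z_0,w_0),
\end{equation}
with $g=g_0-Q(z)$, for either of two choices of the memory variable:
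\begin{equation}\label{eq:choices}
\begin{aligned}
&\text{(I)}&\quad w&=\Mc_\lambda z,&\quad w_0&=0,&\quad g_0&=\tfrac\kappa\lambda e^{-\lambda t}Ay_\infty;\\
&\text{(II)}&\quad w&=m-y_\infty/\lambda,&\quad w_0&=-y_\infty/\lambda,&\quad g_0&=0.
\end{aligned}
\end{equation}
The two variables differ by $e^{-\lambda t}y_\infty/\lambda$. The first is the one used in \cite{ABM}.

In \cite[Theorem 3.3]{ABM} the feedback acts on the deviation $(z,w)$, while in the statement of \cite[Theorem 3.5]{ABM} it acts on $y$ itself. These are different requirements, and we give one feedback for each. The second uses washout filters, a standard means in control engineering of making a feedback vanish at an unknown equilibrium \cite{HLA}.

From \cite{ABM} we keep the principal system, the unknown $z+(\kappa/\eta)w$ and the final contraction. The simplification is in the linear theory. In this unknown, the coupling terms cancel in the energy of each Stokes mode. Summing over the modes proves existence, decay and maximal regularity together (Theorem \ref{th:linear}), without any theorem of semigroup theory or control theory. Moreover, choice (II) has no source term of size $e^{-\lambda t}$. It therefore gives all rates below $\lambda+\kappa/\eta$, which \cite{ABM} obtains only for $y_\infty=0$.

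One assertion of \cite[Theorem 3.5]{ABM} has to be corrected. It bounds $\|p(t)-p_\infty\|$ by $C\delta e^{-\nu t}$ for all $t>0$. For data in $\Vb$ this fails in general as $t\to0$, for the feedback of \cite{ABM} as well as ours (Proposition \ref{prop:false}). Heywood and Walsh \cite{HW} found this phenomenon for the classical equations. We prove the bound in the stronger $H^1$ norm, as stated for $t\ge1$ and with a factor $t^{-1/2}$ for $t<1$. Such weights are familiar from Heywood and Rannacher \cite{HR}. All other conclusions of the two theorems are proved under their original hypotheses. We do not treat the vorticity equation of \cite[Appendix A]{ABM}.

\subsection{Organization}

Section \ref{sec:principal} defines the feedbacks and solves the principal system. Section \ref{sec:full} treats the non-linear system and proves the main result, Theorem \ref{th:main}. Appendix \ref{app:pressure}, which that proof does not use, concerns the pressure near $t=0$.

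\section{Principal System}\label{sec:principal}

\subsection{The feedback operators}

Set
\[
a=\frac\kappa\eta,\qquad\nu_0=\lambda+a,\qquad k=\nu_0+a,\qquad\beta=\frac{\nu_0^2}{\eta\sigma_1}.
\]
Fix $N\ge1$ with $\eta\sigma_{N+1}\ge2k$. Let $\Pi$ be the orthogonal projection of $\Lb$ onto $\Hb_N=\operatorname{span}\{\Phi_1,\dots,\Phi_N\}$. The first lemma says that a control in $\Oc$ can exert any desired force on these modes.

\begin{Lemma}\label{lem:gram}
The map $G:\Hb_N\to\Hb_N$, $G\phi=\Pi(\chi\phi)$, is invertible.
\end{Lemma}

\begin{proof}
Each $\Phi_j$ satisfies $(\Delta+\sigma_j)\Phi_j=\nabla\pi_j$ for some $\pi_j$. Taking the divergence gives $\Delta\pi_j=0$, so $\Delta(\Delta+\sigma_j)\Phi_j=0$. Solutions of homogeneous elliptic equations with constant coefficients are real analytic \cite{Hormander}. Hence every $\phi\in\Hb_N$ is analytic in $\Omega$. If $G\phi=0$, then $\int_\Oc|\phi|^2=(G\phi,\phi)=0$, and $\phi=0$ because $\Omega$ is connected.
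\end{proof}

Write $v=z+aw$. With choice (I) we use the feedback
\begin{equation}\label{eq:F1}
u=K(z,w):=-kG^{-1}\Pi v,\qquad K\in\mathcal L(\Hb\times\Hb,\Hb).
\end{equation}
With choice (II) we use
\begin{equation}\label{eq:F2}
u=G^{-1}\big[(\eta A+\beta-2\nu_0)r'-a\Pi w'\big],\qquad\text{where}\quad r'+\beta r=\Pi v,\quad r(0)=\frac{\nu_0}\beta\Pi w_0.
\end{equation}
For that choice $v=y+am+\nu_0w_0$, so $r=r(0)+\Pi\Mc_\beta(y+am)$, and $w'=m'$. Since $(\Mc_\alpha\phi)'=(I-\alpha\Mc_\alpha)\phi$, the law \eqref{eq:F2} then reads
\begin{equation}\label{eq:K}
u=\Kb y:=G^{-1}\big[(\eta A+\beta-2\nu_0)(I-\beta\Mc_\beta)(I+a\Mc_\lambda)-a(I-\lambda\Mc_\lambda)\big]\Pi y.
\end{equation}
Thus $\Kb$ is a bounded linear operator on $L^2(0,\infty;\Hb)$, and it is causal: $\Kb y$ on $(0,t)$ depends only on $y$ on $(0,t)$. Neither $K$ nor $\Kb$ depends on $y_\infty$, $f_\infty$ or $\nu$.

\subsection{Stabilizability}

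\begin{Theorem}\label{th:linear}
Let $0<\nu<\nu_0$, $z_0\in\Vb$, $w_0\in D(A)$ and $g\in L^2_\nu(\Hb)$. With either of the feedbacks \eqref{eq:F1} and \eqref{eq:F2}, system \eqref{eq:principal} has a unique strong solution, and
\begin{equation}\label{eq:linear}
\|z\|_{\Db}+\|w\|_{H^1_\nu(D(A))}+\|u\|_{H^1_\nu(\Hb)}\le M_1\big(\|z_0\|_\Vb+\|Aw_0\|+\|g\|_{L^2_\nu(\Hb)}\big).
\end{equation}
\end{Theorem}

\begin{proof}
Let $J$ be the sum in parentheses in \eqref{eq:linear}. In the unknowns $(v,w)$ the system is
\begin{equation}\label{eq:vw}
v'+\eta Av=aw'+\Pb\chi u+g,\qquad w'=v-\nu_0w.
\end{equation}
Its projection onto $\Hb_N$, together with the feedback law, is a closed finite system of linear ordinary differential equations, and this system determines $u$. Each mode $j>N$ then solves a $2\times2$ system with known forcing. So all Fourier coefficients exist and are unique, and it remains to sum them.

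\smallskip
\noindent\emph{Step 1: one mode.} Let $v_j=e^{\nu t}(v,\Phi_j)$ and $w_j=e^{\nu t}(w,\Phi_j)$. Suppose that they satisfy
\begin{equation}\label{eq:mode}
v_j'+\ell_jv_j+a\nu_0w_j=b_j,\qquad w_j'+(\nu_0-\nu)w_j=v_j,\qquad\text{with }\ell_j\ge\tfrac12\eta\sigma_j.
\end{equation}
Multiply the equations by $2v_j$ and $2a\nu_0w_j$, and add. The terms in $v_jw_j$ cancel, and we get
\[
\big(v_j^2+a\nu_0w_j^2\big)'+\eta\sigma_jv_j^2\le2b_jv_j\le\frac{\eta\sigma_j}2v_j^2+\frac2{\eta\sigma_j}b_j^2.
\]
Multiplying by $\sigma_j$ and integrating gives
\begin{equation}\label{eq:energy}
\frac\eta2\int_0^\infty\sigma_j^2v_j^2\,dt\le\sigma_j\big(v_j(0)^2+a\nu_0w_j(0)^2\big)+\frac2\eta\int_0^\infty b_j^2\,dt.
\end{equation}

\smallskip
\noindent\emph{Step 2: the low modes.} We claim that
\begin{equation}\label{eq:low}
\|A\Pi v\|_{L^2_\nu(\Hb)}+\|u\|_{L^2_\nu(\Hb)}\le CJ.
\end{equation}
For \eqref{eq:F1} we have $\Pi(\chi u)=-k\Pi v$. Hence \eqref{eq:mode} holds for $j\le N$ with $\ell_j=\eta\sigma_j+\nu_0-\nu$ and $b_j=e^{\nu t}(g,\Phi_j)$. Summing \eqref{eq:energy} over $j\le N$ proves \eqref{eq:low}.

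For \eqref{eq:F2}, substitute $\Pi v=r'+\beta r$ into the projection of \eqref{eq:vw}. This gives
\[
r''+2\nu_0r'+\beta\eta Ar=\Pi g\quad\text{in }\Hb_N,\qquad\|r(0)\|+\|r'(0)\|\le CJ.
\]
Since $\beta\eta\sigma_j\ge\nu_0^2$, all characteristic roots have real part $-\nu_0<-\nu$. Variation of constants and Young's inequality bound $r$, $r'$ and then $r''$ in $L^2_\nu(\Hb_N)$ by $CJ$. This bounds $\Pi v$, hence $\Pi w'$ by (S4), and hence $u$.

\smallskip
\noindent\emph{Step 3: the high modes.} For $j>N$, \eqref{eq:mode} holds with
\[
\ell_j=\eta\sigma_j-a-\nu\ge\eta\sigma_j-k\ge\tfrac12\eta\sigma_j,\qquad b_j=e^{\nu t}(g+\chi u,\Phi_j).
\]
Sum \eqref{eq:energy} over $j>N$ and use Bessel's inequality and \eqref{eq:low}. It follows that the series for $v$ converges in $L^2_\nu(D(A))$, with norm at most $CJ$. By (S4), the equation $w'+\nu_0w=v$ gives $\|w\|_{H^1_\nu(D(A))}\le CJ$. The identities $z=v-aw$ and $z'=\Pb\chi u+g-\eta Av$, valid mode by mode, then give $\|z\|_{\Db}\le CJ$. Finally, $u$ is a fixed bounded linear function of $z$ and $w$ and, for \eqref{eq:F2}, of $r'$; recall that $w'=z-\lambda w$. All of these have norm at most $CJ$ in $H^1_\nu(\Hb)$.
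\end{proof}

\section{Full System}\label{sec:full}

We need two estimates for differences. The first gives existence, and the second gives both uniqueness and the bound on the pressure.

\begin{Lemma}\label{lem:diff}
There are constants $M_2,\varepsilon_0>0$ with the following properties.
\begin{enumerate}
\item[(a)] For all $z_1,z_2\in\Db$,
\[
\|Q(z_1)-Q(z_2)\|_{L^2_\nu(\Hb)}\le M_2\big(\|Ay_\infty\|+\|z_1\|_{\Db}+\|z_2\|_{\Db}\big)\|z_1-z_2\|_{\Db}.
\]
\item[(b)] Let $(y_i,m_i)$, $i=1,2$, be strong solutions of \eqref{eq:proj} with controls $u_i$ and any initial values. If $\|y_1(t)\|_\Vb\le\varepsilon_0$ for all $t$, then $E=\|y_1-y_2\|^2+\kappa\|m_1-m_2\|_\Vb^2$ satisfies
\[
E'\le E+\|u_1-u_2\|^2\quad\text{a.e.}
\]
\end{enumerate}
\end{Lemma}

\begin{proof}
With $\zeta=y_1-y_2$ we have
\begin{equation}\label{eq:B}
B(y_1,y_1)-B(y_2,y_2)=B(\zeta,y_1)+B(y_2,\zeta).
\end{equation}
(a) Take $y_i=y_\infty+z_i$. By (S2), the norm of \eqref{eq:B} is at most
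\[
C\big(\|Ay_\infty\|\|A\zeta\|+\|\zeta\|_\Vb\|Az_1\|+\|z_2\|_\Vb\|A\zeta\|\big).
\]
Bound the $\Vb$ norms uniformly in time by (S3), and take the norm in $L^2_\nu$.

\noindent(b) Put $\mu=m_1-m_2$, so that $\zeta=\mu'+\lambda\mu$. Test the difference of the two velocity equations with $\zeta$. By \eqref{eq:B} and (S2),
\[
\tfrac12E'+\eta\|\zeta\|_\Vb^2+\kappa\lambda\|\mu\|_\Vb^2\le C\varepsilon_0\|\zeta\|_\Vb^2+\|u_1-u_2\|\|\zeta\|.
\]
It suffices to choose $\varepsilon_0$ with $C\varepsilon_0\le\eta$.
\end{proof}

\begin{Theorem}\label{th:coupled}
Consider either choice \textup{(I)} with the feedback \eqref{eq:F1} and $0<\nu<\lambda$, or choice \textup{(II)} with the feedback \eqref{eq:F2} and $0<\nu<\nu_0$. There are $\delta_0,C>0$ such that, whenever $z_0\in\Vb$ and $\delta=\|z_0\|_\Vb+\|Ay_\infty\|\le\delta_0$, system \eqref{eq:principal} with $g=g_0-Q(z)$ has a unique strong solution, and
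\begin{equation}\label{eq:nonlinear}
\|z\|_{\Db}+\|w\|_{H^1_\nu(D(A))}+\|u\|_{H^1_\nu(\Hb)}\le C\delta.
\end{equation}
\end{Theorem}

\begin{proof}
In both cases \eqref{eq:choices} gives $\|z_0\|_\Vb+\|Aw_0\|+\|g_0\|_{L^2_\nu(\Hb)}\le c\delta$ for a constant $c$. For $\psi\in\Db$, let $S\psi$ be the component $z$ of the solution in Theorem \ref{th:linear} with $g=g_0-Q(\psi)$. Put $R=2M_1c\delta$, so that $\|S0\|_{\Db}\le R/2$. By linearity and Lemma \ref{lem:diff}(a), the Lipschitz constant of $S$ on the closed ball of radius $R$ in $\Db$ is at most $M_1M_2(\delta+2R)$. For small $\delta_0$ this is at most $1/2$, so $S$ is a contraction of the ball into itself. Its fixed point is a solution, and \eqref{eq:linear} gives \eqref{eq:nonlinear}.

By (S3), we can decrease $\delta_0$ so that $y_1=y_\infty+z$ satisfies $\|y_1(t)\|_\Vb\le\varepsilon_0$. Let $y_2$ be any strong solution with the same data and feedback law. For both laws, $u_1-u_2$ is the image of $y_1-y_2$ under a bounded causal operator on $L^2(0,\infty;\Hb)$. Hence $\int_0^t\|u_1-u_2\|^2\le C\int_0^tE$. Lemma \ref{lem:diff}(b) gives $E(t)\le C\int_0^tE$, and $E=0$ by Gronwall's inequality.
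\end{proof}

We can now state the main result, for the equation in its integral form.

\begin{Theorem}\label{th:main}
Let $0<\nu<\lambda$, and close \eqref{eq:model} with either
\[
u=\Kb y\qquad\text{or}\qquad u=K\big(y-y_\infty,\Mc_\lambda(y-y_\infty)\big),
\]
where $\Kb$ and $K$ are given by \eqref{eq:K} and \eqref{eq:F1}. There are $\delta_0,C>0$ such that the following holds for every $y_0\in\Vb$ and every steady state with $\delta=\|y_0-y_\infty\|_\Vb+\|Ay_\infty\|\le\delta_0$. The closed loop system has a unique global strong solution, and for all $t>0$,
\begin{equation}\label{eq:decay}
\|y(t)-y_\infty\|_\Vb+\Big\|\int_0^te^{-\lambda(t-s)}\big(y(s)-y_\infty\big)\,ds\Big\|_{H^2(\Omega)}+\|u(t)\|\le C\delta e^{-\nu t}.
\end{equation}
The pressure satisfies $\|p-p_\infty\|_{L^2_\nu(H^1(\Omega))}\le C\delta$ and, for all $t>0$,
\begin{equation}\label{eq:pressure}
\|p(t)-p_\infty\|_{H^1(\Omega)}\le C\delta\,\min\{1,t\}^{-1/2}e^{-\nu t}.
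\end{equation}
For $u=\Kb y$, the same statement holds for each $0<\nu<\lambda+\kappa/\eta$ if the integral in \eqref{eq:decay} is replaced by $\Mc_\lambda y(t)-y_\infty/\lambda$.
\end{Theorem}

\begin{proof}
The two closed loop systems are those of Theorem \ref{th:coupled}. If $\nu<\lambda$, the difference $e^{-\lambda t}y_\infty/\lambda$ of the two memory variables has norm at most $C\delta$ in $H^1_\nu(D(A))$. In that case \eqref{eq:nonlinear} holds for both variables, whichever feedback is used. All assertions except those on the pressure now follow from (S3).

\smallskip
\noindent\textbf{Estimate of the pressure.} Take $w=m-y_\infty/\lambda$, so that $w'=m'$. Subtract \eqref{eq:steady} from \eqref{eq:model} and apply $I-\Pb$:
\begin{equation}\label{eq:gradp}
\nabla(p-p_\infty)=(I-\Pb)\big[\Delta(\eta z+\kappa w)-(z\cdot\nabla)y-(y_\infty\cdot\nabla)z+\chi u\big].
\end{equation}
This formula defines $p(t)$ at every $t$ with $z(t)\in D(A)$. By (S2), the two convective terms, and hence $Q(z)$, have norm at most $C\delta\|Az\|$. Poincar\'e's inequality gives
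\[
\|p-p_\infty\|_{H^1(\Omega)}\le C\big(\|Az\|+\|Aw\|+\|u\|\big).
\]
The bound in $L^2_\nu$ follows from \eqref{eq:nonlinear}. For \eqref{eq:pressure} it remains to bound $\|Az(t)\|$.

Apply Lemma \ref{lem:diff}(b) to $(y,m,u)$ and its translate in time by $h>0$. Then $E'\le F$, where $F=E+\|u(\cdot+h)-u\|^2$. Since $\|\phi(\cdot+h)-\phi\|_{L^2_\nu}\le h\|\phi'\|_{L^2_\nu}$, estimate \eqref{eq:nonlinear} gives $\int_0^\infty e^{2\nu s}F(s)\,ds\le Ch^2\delta^2$. Put $\tau=\min\{1,t\}$, and average the inequality $E(t)\le E(s)+\int_{t-\tau}^tF$ over $s\in(t-\tau,t)$. We obtain
\[
\|z(t+h)-z(t)\|^2\le E(t)\le\frac2\tau\int_{t-\tau}^tF\le Ch^2\delta^2\tau^{-1}e^{-2\nu t}.
\]
Thus $\|z'(t)\|\le C\delta\tau^{-1/2}e^{-\nu t}$ for almost every $t$. By the equation,
\[
\eta\|Az\|\le\|z'\|+\kappa\|Aw\|+\|u\|+C\delta\|Az\|.
\]
For small $\delta_0$ the last term is absorbed, so $\|Az(t)\|\le C\delta\tau^{-1/2}e^{-\nu t}$ almost everywhere. This extends to every $t>0$, because $z$ is continuous in $\Vb$ and closed balls of $D(A)$ are weakly compact.
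\end{proof}

\begin{Remark}
In \cite{ABM} the hypothesis is written as $\|z_0\|_\Vb,\|y_\infty\|_{H^2}\le M\rho$ with $0<\rho\le\rho_0$. It implies $\delta\le CM\rho$. Take $\rho_0=1$ and $M$ small. Then $\delta\le\delta_0$, and \eqref{eq:nonlinear} gives the bound $2\rho^2$ of \cite[Theorem 3.3]{ABM} for the sum of the squared norms. Estimate \eqref{eq:decay} gives the decay estimates for the velocity and the memory in \cite[Theorems 3.3 and 3.5]{ABM}. With $y_\infty=0$, the last sentence of Theorem \ref{th:main} gives \cite[Theorem 3.7]{ABM}, with the same correction for the pressure.
\end{Remark}

\appendix

\section{The Pressure near the Initial Time}\label{app:pressure}

Let $f_\infty=0$ and $y_\infty=0$. For any feedback in $\mathcal L(\Hb\times\Hb,\Hb)$, including that of \cite{ABM}, the velocity estimate implies $\|u(t)\|\le C\|y_0\|_\Vb$. The same is true of $\Kb$. The next result, a variant of the observation in \cite{HW}, shows that the bound $\|p(t)\|\le C\|y_0\|_\Vb$ then fails on a ball.

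\begin{Proposition}\label{prop:false}
Let $\Omega$ be the unit ball and $f_\infty=0$. There are no constants $C_0,\varepsilon>0$ such that, for every $y_0\in D(A)$ with $\|y_0\|_\Vb\le\varepsilon$, some control $u$ and strong solution of \eqref{eq:model} satisfy
\[
\|p(t)\|+\|u(t)\|\le C_0\|y_0\|_\Vb\quad\text{for a.e. }t\in(0,1).
\]
\end{Proposition}

\begin{proof}
Suppose that such constants exist. We may assume $\varepsilon\le\varepsilon_0$. The function $\zeta=y-y_0$ solves
\begin{equation}\label{eq:start}
\zeta'+\eta A\zeta+B(y,\zeta)+B(\zeta,y_0)=\Pb(f_\infty+\chi u)-\kappa Am-\eta Ay_0-B(y_0,y_0).
\end{equation}
On $(0,1)$ the right side is bounded in $\Hb$ by some $L$, which depends on the solution. Testing with $\zeta$ as in Lemma \ref{lem:diff}(b) gives $(\|\zeta\|^2)'\le2L\|\zeta\|$, so $\|\zeta(t)\|\le Lt$.

Choose $t_i\to0$ so that $\zeta(t_i)/t_i$ and the averages of $p$ and $u$ over $(0,t_i)$ converge weakly in $L^2$. Call the limits $\xi\in\Hb$, $\bar p$ and $\bar u$. Average \eqref{eq:model} over $(0,t_i)$. Since $y(t)\to y_0$ and $m(t)\to0$ in $\Vb$, we obtain in the sense of distributions
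\[
\eta\Delta y_0=\xi+(y_0\cdot\nabla)y_0+\nabla\bar p-\chi\bar u,\qquad\|\bar p\|+\|\bar u\|\le C_0\|y_0\|_\Vb.
\]
In particular $\bar p\in H^1(\Omega)$. The function $\phi=x_2(3-|x|^2)$ has zero normal derivative on $\Gamma$, so $(\nabla\bar p,\nabla\phi)=-(\bar p,\Delta\phi)$. Also $(\xi,\nabla\phi)=0$. Therefore
\[
|(\Delta y_0,\nabla\phi)|\le C(1+C_0)\|y_0\|_\Vb,
\]
and by homogeneity this holds for all $y_0\in D(A)$. The left side vanishes for smooth compactly supported solenoidal fields. These are dense in $\Vb$, so it vanishes on all of $D(A)$.

Now let $\psi=x_1(1-|x|^2)^2$ and $y_0=(-\partial_2\psi,\partial_1\psi)$, with third component zero if $d=3$. Then $y_0\in D(A)$. On $\Gamma$ we have $\Delta\psi=8x_1$. Since $x_2\partial_1-x_1\partial_2$ is tangential, it follows that $x\cdot\Delta y_0=(x_2\partial_1-x_1\partial_2)\Delta\psi=8x_2$ there. The divergence theorem gives
\[
(\Delta y_0,\nabla\phi)=\int_\Gamma\phi\,(x\cdot\Delta y_0)=16\int_\Gamma x_2^2>0,
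\]
which is a contradiction.
\end{proof}

\begin{Remark}
If $y_0\in D(A)$ in Theorem \ref{th:main}, then \eqref{eq:pressure} holds without the singular factor, with $\delta$ replaced by $\delta_1=\|Az_0\|+\|Ay_\infty\|$. Indeed, $\|\Pb f_\infty\|\le C\delta$ by \eqref{eq:steady}, so we may take $L=C\delta_1$ in \eqref{eq:start}. Also $\|m(h)\|_\Vb\le Ch\delta$. In the proof of Theorem \ref{th:main} we therefore have $E(0)\le Ch^2\delta_1^2$ for $h\le1$. For $t\le1$ we then use $E(t)\le E(0)+\int_0^1F$ in place of the average.
\end{Remark}

\end{document}
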